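\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Clock Placement in the Molecular Timing Channel: The Receiver Is Optimal at Matched Drift and Large Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular timing channel can be synchronized by a clock that sends one molecule to the transmitter and one to the receiver. We ask where this clock should be placed. When all links have the same drift velocity and diffusion coefficient, the magnitude of the noise characteristic function is the same at every position between the two devices, so the variance cannot decide. We prove that the noise entropy nevertheless decreases strictly as the clock moves toward the receiver, for every common drift velocity including zero. In particular, the difference of two independent inverse Gaussian passage times in the same medium has larger entropy than their sum. We deduce that the receiver is the unique position maximizing the variance-constrained capacity, provided the mean delay is sufficiently large and the allowed variance is proportional to its square. As the mean delay grows, the capacity lost at this position tends to an explicit limit between half a bit and two bits.
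\end{abstract}

\section{Introduction}

Nano-scale devices in a fluid can communicate by choosing when to release a molecule. The molecule's travel time then acts as noise, which leads to the additive inverse Gaussian noise (AIGN) channel \cite{Srinivas}. Bounds and asymptotic expressions for its capacity are available in \cite{Srinivas,Chang,Li}. They all require the two devices to share a time origin.

Egan, Deng, Elkashlan and Duong \cite{Egan} removed this requirement by adding a third device, a clock, whose molecules start the time slot at each end of the link. They bounded the variance-constrained capacity, and they plotted their upper bound against the clock-receiver distance with the other distances held fixed. However, a clock lying between the devices cannot approach one without leaving the other. Which of the two should it be near?

The two clock links enter the channel with opposite signs. The delay to the transmitter is added to the noise, and the delay to the receiver is subtracted. We must therefore compare the entropy of a sum with that of a difference. For general independent variables, either can be the larger \cite{Lapidoth}. The closest work on passage times is by Farsad \textit{et al.} \cite{Farsad16,Farsad18}. For channels without drift, they identified the difference of two passage times as a skewed stable variable, computed its geometric power, and compared bit error rates numerically. We are not aware of an earlier ordering of these noises by entropy or capacity, with or without drift.

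In this paper, we give such an ordering for links with a common drift velocity and diffusion coefficient. At fixed total link length, the noise entropy is strictly increasing in the clock-receiver distance. The same is true of the finite R\'enyi entropies of order below two, and the order is reversed above two. The main step is to show that the level sets of the noise density have monotone midpoints. We prove this by a maximum principle, using Kwa\'snicki's theorem on bell-shaped densities \cite{Kwasnicki}.

We then turn to the capacity at large mean delay, with the allowed variance proportional to the squared mean. We show that the clock should be exactly at the receiver, and that this remains true under a sufficiently small mismatch of the drift velocities. For equal velocities, we also find the smallest possible limiting cost of synchronization in closed form.

\section{System Model}

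\subsection{Network Topology and Clock Position}

We use the model of \cite{Egan}. The information link has length $d>0$, and the clock is at distance $d_T$ from the transmitter and $d_R$ from the receiver. A \textit{position} is any pair $(d_T,d_R)$ allowed by the triangle inequality:
\begin{align}\label{eq:triangle}
|d_T-d_R|\le d\le d_T+d_R.
\end{align}
The only position with $d_R=0$ is $(d,0)$, the receiver itself.

On each link, a molecule follows an independent Wiener process with variance $\sigma^2$ per unit time. Its drift toward the destination is $v_I\ge0$ on the information link and $v_C\ge0$ on the clock links. The passage times over the lengths $d$, $d_T$ and $d_R$ are $N$, $E_T$ and $E_R$. We say that the drifts are \textit{matched} if $v_I=v_C=v$.

\subsection{Channel Model and Noise Distribution}

The transmitter selects a delay $X\ge0$, and the receiver observes
\begin{align}
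Z=\max\{X+W,0\},\qquad W=N+E_T-E_R.
\end{align}

For matched drifts, put $\gamma=v^2/(2\sigma^2)$. The passage time $S_\alpha$ over a length $\alpha\sigma/\sqrt2$ has the inverse Gaussian (IG) density
\begin{align}\label{eq:g}
g_\alpha(x)=\alpha e^{\alpha\sqrt\gamma}\,\nu(x)e^{-\alpha^2/(4x)},\quad
\nu(x)=\frac{e^{-\gamma x}}{2\sqrt\pi\,x^{3/2}},
\end{align}
for $x>0$, with $S_0=0$. As a process in $\alpha$, $S_\alpha$ is a subordinator with L\'evy density $\nu$. Hence $W$ is distributed as $S_\alpha-S'_\beta$, with independent terms and
\begin{align}
\alpha=\sqrt2\,(d+d_T)/\sigma,\qquad \beta=\sqrt2\,d_R/\sigma.
\end{align}
We write $f_{\alpha,\beta}$ for its density. With $\alpha_0=\sqrt2\,d/\sigma$, condition (\ref{eq:triangle}) gives $\alpha\ge\beta$ and $\alpha+\beta\ge2\alpha_0$.

For $\alpha>0$, the density $g_\alpha$ is smooth on $\mathbb R$, with bounded and integrable derivatives. The same then holds for $f=f_{\alpha,\beta}$, and
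\begin{align}
f^{(k)}(x)&=\E[g_\alpha^{(k)}(x+S_\beta)],\label{eq:conv}\\
\partial_\alpha f(x)&=\int_0^\infty[f(x-y)-f(x)]\nu(y)dy,\label{eq:da}\\
\partial_\beta f(x)&=\int_0^\infty[f(x+y)-f(x)]\nu(y)dy.\label{eq:db}
\end{align}
The forward equations (\ref{eq:da}) and (\ref{eq:db}) hold uniformly and in $L^1$, and may be differentiated in $x$. If $\beta>0$, then $f$ is everywhere positive and $f_{\alpha,\beta}(-x)=f_{\beta,\alpha}(x)$. Substituting (\ref{eq:g}) in (\ref{eq:conv}) and comparing integrands yields
\begin{align}\label{eq:reflect}
f_{\alpha,\beta}(x)>f_{\alpha,\beta}(-x),\qquad x>0,\ \alpha>\beta.
\end{align}

\section{Variance-Constrained Capacity and Clock Position}

In this section, we first order the positions by noise entropy and then by capacity. Fix $\kappa>1$, and let $\mathcal X_m$ be the set of inputs $X\ge0$ with $\E[X]=m$ and $\E[X^2]\le\kappa m^2$. The variance-constrained capacity, in nats, is
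\begin{align}
C(m;d_T,d_R)=\sup_{X\in\mathcal X_m}I(X;Z).
\end{align}
The examples in \cite{Egan} have $\kappa=2$. We write $C_{\rm sync}(m)$ for the capacity under perfect synchronization, where $W=N$.

\subsection{Noise Entropy}

Let $h_p(f)=(1-p)^{-1}\log\int f^p$ be the R\'enyi entropy, with $h_1=h$ the differential entropy and $h_\infty(f)=-\log\max f$. The entropy $h_p(f_{\alpha,\beta})$ is finite for $p>p_0$, where $p_0=0$ if $\gamma>0$ and $p_0=2/3$ if $\gamma=0$.

\begin{theorem}[Entropy ordering]\label{thm:entropy}
Let $\gamma\ge0$ and fix $\alpha+\beta>0$. As $\beta$ increases from $0$ to $(\alpha+\beta)/2$, the entropy $h_p(f_{\alpha,\beta})$ is strictly increasing for $p_0<p<2$, constant for $p=2$, and strictly decreasing for $2<p\le\infty$. In particular,
\begin{align}\label{eq:sumdiff}
h(S_\alpha-S'_\beta)>h(S_\alpha+S'_\beta),\qquad\alpha,\beta>0.
\end{align}
\end{theorem}
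\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

Since $h_2$ is constant, none of these noises can be obtained from another by adding independent noise. The ordering comes instead from the following skewness property, which is of the type studied in \cite{Boshnakov,Critchley}.

\begin{lemma}[Monotone midpoints]\label{lem:mid}
Let $\gamma\ge0$ and $\alpha>\beta>0$. Then $f=f_{\alpha,\beta}$ is strictly increasing up to its mode $x_*$ and strictly decreasing afterwards. The midpoint of the interval $\{f>s\}$ is a nonincreasing and nonconstant function of $s\in(0,\max f)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mid}.
\end{proof}

\subsection{Synchronization Penalty}

At large delay, the capacity depends on the noise only through its entropy. This is familiar for the AIGN channel \cite{Li}, and clipping the output at zero does not change it. Theorem~\ref{thm:entropy} therefore ranks the positions.

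\begin{theorem}[Synchronization penalty]\label{thm:penalty}
For matched drifts and fixed $\kappa>1$, the limit
\begin{align*}
\Delta(d_T,d_R)=\lim_{m\to\infty}[C_{\rm sync}(m)-C(m;d_T,d_R)]
\end{align*}
exists and equals $h(W)-h(N)$. Among positions with a given $d_T+d_R$, it is strictly increasing in $d_R$. Its minimum over all positions is attained only at $(d,0)$, where
\begin{align}\label{eq:penalty}
\Delta(d,0)=\frac12\log2+\frac32\int_0^\infty\frac{e^{-y}-e^{-2y}}{y+2vd/\sigma^2}\,dy.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:penalty}.
\end{proof}

\subsection{Optimal Clock Position}

Theorem~\ref{thm:penalty} leaves open whether the best position reaches the receiver at any finite $m$. Our next result shows that it does.

\begin{theorem}[Optimal clock position]\label{thm:position}
Fix $d>0$, $\sigma>0$, $v_I\ge0$ and $\kappa>1$. There are $m_0<\infty$ and $\delta>0$ such that
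\begin{align}
C(m;d_T,d_R)<C(m;d,0)
\end{align}
for all $m\ge m_0$, all $v_C\ge0$ with $|v_C-v_I|\le\delta$, and all positions with $d_R>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:position}.
\end{proof}

Intuitively, a short clock-receiver link occasionally makes the observed delay smaller than the transmitted one, which is impossible when $d_R=0$. As $d_R\to0$, the information lost in this way exceeds every fixed multiple of $d_R$. Shortening the clock-transmitter link recovers only $O(d_R)$.

The reversal in Theorem~\ref{thm:entropy} also has an operational meaning. Uncoded signaling with short delays favors the opposite end of the link.

\begin{corollary}[Binary signaling]\label{cor:binary}
Let the drifts be matched, and let $X$ be equiprobable on $\{0,\tau\}$. Of two positions with the same $d_T+d_R$, the one nearer the transmitter has the smaller maximum-likelihood error probability for all sufficiently small $\tau>0$.
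\end{corollary}
\begin{proof}
The noise density $f$ is unimodal, with mode $x_*\ge0$ by (\ref{eq:reflect}), or by symmetry if $\alpha=\beta$. The optimal test based on $X+W$ thus compares it with a threshold $z\in[x_*,x_*+\tau]$, and clipping does not affect this test. Its error probability is
\[
\tfrac12-\tfrac12\Pr(z-\tau<W\le z)=\tfrac12-\tfrac\tau2\max f+o(\tau).
\]
Now apply Theorem~\ref{thm:entropy} with $p=\infty$.
\end{proof}

\section{Numerical Results}

Table~\ref{tab:penalty} evaluates (\ref{eq:penalty}), which decreases from two bits without drift to half a bit at high drift. Numerical bounds in \cite{Egan} suggested that the clock links need not be much faster than the information link. The table shows a limit to that guideline: at equal velocities and large delay, the loss exceeds half a bit per molecule wherever the clock is placed.

\begin{table}[h!]
\centering
\caption{Minimum synchronization penalty for matched drifts.}
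\label{tab:penalty}
\begin{tabular}{c|ccccccc}
$vd/\sigma^2$ & 0 & 0.25 & 0.5 & 1 & 2 & 5 & $\infty$\\ \hline
bits & 2 & 1.21 & 1.01 & 0.84 & 0.70 & 0.59 & 0.5
\end{tabular}
\end{table}

To illustrate Corollary~\ref{cor:binary}, take $v=0$ and $\alpha+\beta=1$. The peak of the noise density is $4/\pi\approx1.27$ with the clock at the transmitter, and $\sqrt{54/\pi}\,e^{-3/2}\approx0.93$ with the clock at the receiver.

\section{Conclusion}

For matched drifts, we showed that a length of clock link adds more noise entropy on the receiver's side than on the transmitter's side. As a result, the receiver is the unique best position for the clock at large mean delay, although short binary signals favor the transmitter. The constants $m_0$ and $\delta$ in Theorem~\ref{thm:position} come from a compactness argument and are not explicit. We have not determined the best position for small mean delays or for widely different drift velocities.

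\appendices

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\begin{proof}
Let $\alpha>\beta>0$ and $f=f_{\alpha,\beta}$. With $\alpha+\beta$ fixed, (\ref{eq:da}) and (\ref{eq:db}) give
\begin{align}\label{eq:move}
\frac{d}{d\beta}f(x)=\int_0^\infty[f(x+y)-f(x-y)]\nu(y)dy.
\end{align}
Let $I_s=\{f>s\}$, with midpoint $c_s$, and set
\[
\omega_y(s,s')=|I_s\cap(I_{s'}+y)|-|I_s\cap(I_{s'}-y)|.
\]
Take $\Phi\in C^3[0,\infty)$ with $\Phi(0)=0$. We have $f=\int\mathbf 1_{I_{s'}}ds'$ and $\Phi'(f)=\Phi'(0)+\int\Phi''(s)\mathbf 1_{I_s}ds$. Since $\omega_y(s,s')=-\omega_y(s',s)$, it follows that
\begin{multline}\label{eq:layer}
\frac{d}{d\beta}\int\Phi(f)dx\\
=\int_0^\infty\!\nu(y)\iint_{s<s'}[\Phi''(s')-\Phi''(s)]\,\omega_y(s,s')\,ds\,ds'dy.
\end{multline}

The overlap of two intervals of given lengths is nonincreasing in the distance between their midpoints. For $s<s'$, Lemma~\ref{lem:mid} gives $c_s\ge c_{s'}$, so $\omega_y(s,s')\ge0$. The lemma also gives $c_s>c_{s'}$ on a set of pairs of positive measure. For such a pair, $\omega_y(s,s')>0$ when $y$ is near $(|I_s|+|I_{s'}|)/2$. Hence (\ref{eq:layer}) is positive if $\Phi'''>0$, negative if $\Phi'''<0$, and zero for $\Phi(s)=s^2$.

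For $\Phi(s)=-s\log s$ or $\Phi(s)=s^p$, apply (\ref{eq:layer}) to $\Phi(s+\epsilon)-\Phi(\epsilon)$ and integrate between two values of $\beta$. Let $\epsilon\downarrow0$. The left side converges by monotone convergence, because $\Phi$ is concave or convex. Fatou's lemma on the right side preserves the strict sign. The third derivatives are $s^{-2}$ and $p(p-1)(p-2)s^{p-3}$, which proves the claim for finite $p$.

For $p=\infty$, Lemma~\ref{lem:mid} gives $c_s\ge x_*$ for all $s$. Thus $f(x_*+y)\ge f(x_*-y)$ for $y>0$, and equality does not hold identically. As the mode is unique, the envelope theorem shows that the derivative of $\max f$ is (\ref{eq:move}) at $x=x_*$, which is positive.

Finally, (\ref{eq:sumdiff}) follows by comparison with $\beta=0$, after exchanging $\alpha$ and $\beta$ if necessary.
\end{proof}

\section{Proof of Lemma~\ref{lem:mid}}\label{app:mid}

We start from an IG density and add symmetric noise, showing that the midpoints stay monotone. We need three facts about the shape of the density.

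\begin{lemma}\label{lem:shape}
Let $\alpha,\beta,\gamma>0$ and $f=f_{\alpha,\beta}$.
\begin{enumerate}
\item[(i)] $f'$ has exactly one zero $x_*$, and $f''(x_*)<0$.
\item[(ii)] If $x_1<x_2<x_3$ and $f''(x_1),f''(x_3)<0$, then $f''(x_2)\le\max\{f''(x_1),f''(x_3)\}$.
\item[(iii)] If $x>0$ and $f'(x)<0$, then $f''(x)/f'(x)\ge\nu''(x)/\nu'(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
For $\alpha>\beta$ the L\'evy measure of $f_{\alpha,\beta}$ is asymmetric, so the density is not symmetric about any point. In particular, the midpoints cannot be constant.

Assume until Step 5 that $\gamma>0$. Fix $\eta,T>0$, and let $f_t=f_{\eta+t,t}$ for $0\le t\le T$. Then $\partial_tf_t=Lf_t$, where
\[
Lf(x)=\int_0^\infty[f(x+y)+f(x-y)-2f(x)]\nu(y)dy.
\]
Property (i) also holds for $f_0=g_\eta$ on $(0,\infty)$. So for each $w>0$ there is a unique $c=c(t,w)$ such that
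\[
f_t(\ell)=f_t(r)>0,\qquad \ell=c-w,\quad r=c+w.
\]
For $t>0$, the difference $f_t(x+w)-f_t(x-w)$ has the sign of $c(t,w)-x$. Hence $c>0$ by (\ref{eq:reflect}). By the implicit function theorem, $c$ and the mode $x_*(t)$ are continuously differentiable, and
\[
\partial_wc=\frac{Q(t,w)}{f_t'(\ell)-f_t'(r)},\qquad Q(t,w)=f_t'(\ell)+f_t'(r).
\]
The denominator is positive, so it suffices to prove $Q>0$.

Expanding $f_t(\ell)=f_t(r)$ about $c$ gives $f_t'(c)=-f_t'''(c)w^2/6+O(w^4)$. Therefore $Q=\frac23f_t'''(c)w^2+O(w^4)$, uniformly in $t$. The function $q=Q/w^2$ thus extends continuously to $[0,T]\times[0,\infty)$, with $q(t,0)=\frac23f_t'''(x_*(t))$.

\textit{Step 1: $q>0$ at $t=0$.} Let $A=\eta^2/4$ and
\[
z(x)=g_\eta'(x)/g_\eta(x)=A/x^2-3/(2x)-\gamma.
\]
The equation $g_\eta(\ell)=g_\eta(r)$ reads $A/(\ell r)=\gamma+\frac32\log(r/\ell)/(r-\ell)$. Consequently,
\[
\ell z(\ell)+rz(r)=\frac32\,\frac{r+\ell}{r-\ell}\log\frac r\ell-3>0,
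\]
because the arithmetic mean exceeds the logarithmic mean. Since $0<\ell<r$ and $z(r)<0$, we obtain $z(\ell)+z(r)>0$. At the mode, $A\ge3x_*/2$, and so $g_\eta'''/g_\eta=z''=6A/x_*^4-3/x_*^3>0$.

\textit{Step 2: $q>0$ for large $w$, uniformly in $t$.} Let $\tilde S$ have the law of $S_\beta$ with $\gamma$ replaced by $2\gamma$. Its mean is $\beta/(2\sqrt{2\gamma})$. For $x>0$, (\ref{eq:conv}) becomes
\begin{align}
f_{\alpha,\beta}(x)&=\alpha e^{(\alpha+\beta)\sqrt\gamma-\beta\sqrt{2\gamma}}\,\nu(x)M(1/x),\label{eq:tail}\\
M(\epsilon)&=\E\Big[(1+\epsilon\tilde S)^{-3/2}e^{-\alpha^2\epsilon/(4+4\epsilon\tilde S)}\Big].\notag
\end{align}
For $0<\alpha,\beta\le\eta+T$, the derivative $M''$ is uniformly bounded on $[0,\infty)$. Hence, uniformly as $x\to\infty$,
\begin{align}\label{eq:score}
\frac{f'_{\alpha,\beta}(x)}{f_{\alpha,\beta}(x)}=-\gamma-\frac3{2x}+\frac{k_{\alpha,\beta}}{x^2}+O(x^{-3}),
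\end{align}
where $k_{\alpha,\beta}=-M'(0)=\alpha^2/4+3\beta/(4\sqrt{2\gamma})$.

Suppose that $Q\le0$ along a sequence with $t\in(0,T]$ and $w\to\infty$. Write $\alpha=\eta+t$ and $\beta=t$. Since $c>0$, we have $r>|\ell|$ and $r\to\infty$. After passing to a subsequence, there are two cases.

In the first case, $\ell=-x\to-\infty$. Let $\zeta=\eta/\sqrt{2\gamma}$. Applying (\ref{eq:tail}) to $f_{\alpha,\beta}(r)=f_{\beta,\alpha}(x)$ gives
\[
\Big(\gamma+\frac3{2x}\Big)(r-x)\ge\log\frac{\nu(x)}{\nu(r)}\ge2\gamma\zeta-O(1/x).
\]
Thus $r\ge x+\zeta$ eventually. The function $3/(2r)-k_{\alpha,\beta}/r^2$ is decreasing for large $r$, so (\ref{eq:score}) yields
\[
\frac{Q}{f_t(r)}\ge\frac{\frac32\zeta+k_{\alpha,\beta}-k_{\beta,\alpha}}{x^2}-O(x^{-3}).
\]
As $k_{\alpha,\beta}-k_{\beta,\alpha}\ge-\frac34\zeta$, this is eventually positive, a contradiction.

In the second case, $\ell$ has a finite limit $\ell_\infty$. Since $f_t(\ell)=f_t(r)\to0$, we must have $t\to0$ and $\ell_\infty\le0$. Put $\varphi_\alpha=g_\alpha'-(\gamma+\epsilon)g_\alpha$. Integration by parts gives
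\begin{multline*}
\int_0^\infty\varphi_\eta(\ell_\infty+y)\nu(y)dy\\
=\int_0^\infty g_\eta(\ell_\infty+y)\Big(\frac3{2y}-\epsilon\Big)\nu(y)dy,
\end{multline*}
which is positive for a small fixed $\epsilon>0$. By (\ref{eq:g}), there is $x_0>0$ such that $\varphi_\alpha\ge0$ on $(-\infty,x_0]$ for all $\alpha\ge\eta$. Choose $y_0\in(0,x_0)$ so that the integral on the left remains positive when restricted to $y>y_0$. Eventually $\ell+y_0\le x_0$, and then
\[
\frac{f_t'(\ell)-(\gamma+\epsilon)f_t(\ell)}t\ge\int_{y_0}^\infty\varphi_{\eta+t}(\ell+y)\frac{g_t(y)}t\,dy.
\]
Since $g_t/t\to\nu$, the right side has a positive limit by dominated convergence. So $f_t'(\ell)/f_t(\ell)>\gamma+\epsilon$ eventually, while $f_t'(r)/f_t(r)\to-\gamma$. This again contradicts $Q\le0$.

\textit{Step 3: no first zero with $w>0$.} Suppose that $q$ is not everywhere positive. By Steps 1 and 2, there is a first time $t>0$ at which $q(t,w)=0$ for some $w\ge0$. At this time,
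\begin{align}\label{eq:first}
q(t,\cdot)\ge0,\qquad\partial_tq(t,w)\le0.
\end{align}
Write $f=f_t$, freeze $c=c(t,w)$ (with $c=x_*$ if $w=0$), and define the odd function
\[
u(y)=f(c+y)-f(c-y).
\]
It is not identically zero. Since $c(t,\cdot)$ is nondecreasing,
\begin{align}\label{eq:sign}
u\le0\text{ on }(0,w),\qquad u\ge0\text{ on }(w,\infty).
\end{align}

Let $w>0$. We have $u(w)=0$ and $u'(w)=Q=0$, so (\ref{eq:sign}) forces $u''(w)=0$. That is, $f'(\ell)=-f'(r)$ and $f''(\ell)=f''(r)$. Set $\theta=f''(r)/f'(r)$. We claim that
\begin{align}\label{eq:theta}
\nu''(w)/\nu'(w)\le\theta\le1/w.
\end{align}
The lower bound follows from (iii), since $r>w$ and $-\nu'$ is log-convex. The upper bound is immediate if $f''(r)\ge0$. Otherwise (ii) gives $2f'(r)=\int_\ell^rf''\le2wf''(r)$, and we divide by $2wf'(r)<0$.

Differentiating $f_t(\ell)=f_t(r)$ in $t$ gives $\partial_tc=-Lu(w)/(2f'(r))$. Therefore
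\begin{align}
\partial_tQ&=(Lu)'(w)-\theta\,Lu(w)\notag\\
&=\int_0^\infty u(y)\,[\partial_wK(w,y)-\theta K(w,y)]\,dy,\label{eq:dQ}
\end{align}
where $K(w,y)=\nu(|w-y|)-\nu(w+y)$. The second line uses the oddness of $u$ and one integration by parts. The integrals converge absolutely, and there are no boundary terms, because $u(y)=O(|y-w|^3)$. This folding of the kernel is borrowed from antisymmetric maximum principles; see, e.g., \cite{Jarohs}.

Now $\nu(y)=\int e^{-\mu y}\Pi(d\mu)$, with $\Pi(d\mu)=\pi^{-1}\sqrt{\mu-\gamma}\,d\mu$ on $(\gamma,\infty)$. Hence
\[
K(w,y)=2\int e^{-\mu\max\{w,y\}}\sinh(\mu\min\{w,y\})\,\Pi(d\mu).
\]
For $y>w$, the inequality $\mu\coth(\mu w)>1/w$ gives $\partial_wK/K>1/w$. For $y<w$, the ratio $-\partial_wK/K$ is the mean of $\mu$ under the weight $e^{-\mu w}\sinh(\mu y)\Pi(d\mu)$. Likewise, $-\nu''(w)/\nu'(w)$ is its mean under $e^{-\mu w}\mu\,\Pi(d\mu)$. Since $\sinh(\mu y)/\mu$ is strictly increasing in $\mu$, we get $\partial_wK/K<\nu''(w)/\nu'(w)$.

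By (\ref{eq:theta}), the bracket in (\ref{eq:dQ}) thus has the sign of $y-w$. Together with (\ref{eq:sign}), this gives $\partial_tQ>0$, contradicting (\ref{eq:first}).

\textit{Step 4: no first zero with $w=0$.} In this case $f'''(x_*)=0$, so $u(y)=O(y^5)$, and $u\ge0$ on $(0,\infty)$. For $k=1,3$, integration by parts gives
\[
(Lf)^{(k)}(x_*)=\int_0^\infty u^{(k)}\nu\,dy=-\int_0^\infty u\,\nu^{(k)}dy>0.
\]
By (i) and (ii), $f''$ is negative at $x_*$ and has no strict local maximum there. Hence $f^{(4)}(x_*)\ge0$, and
\[
\tfrac32\,\partial_tq(t,0)=(Lf)'''(x_*)-\frac{f^{(4)}(x_*)}{f''(x_*)}(Lf)'(x_*)>0.
\]
This also contradicts (\ref{eq:first}). Taking $\eta=\alpha-\beta$ and $T=\beta$ proves the lemma for $\gamma>0$.

\textit{Step 5: zero drift.} As $\gamma\downarrow0$, the densities $f_{\alpha,\beta}$ converge uniformly to the zero-drift density, which is therefore unimodal. By (\ref{eq:conv}) and reflection, it is real-analytic on each open half-line, so it is constant on no interval. It is thus strictly monotone on each side of its mode. The endpoints of its level sets are then limits of those for $\gamma>0$, and the monotonicity of the midpoints passes to the limit.
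\end{proof}

\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

\begin{proof}
We use the following result \cite[Corollary~1.2]{Kwasnicki}. Suppose that a smooth infinitely divisible density has a L\'evy density $n$ for which $yn(y)$ and $yn(-y)$ are completely monotone on $(0,\infty)$. Then its $k$th derivative tends to zero at $\pm\infty$ and changes sign exactly $k$ times, for every $k$. This applies to $f$. After normalization, it also applies to $e^{\tau x}f(x)$ for $|\tau|<\gamma$, since tilting multiplies the L\'evy density by $e^{\tau y}$.

(i) As $f$ is positive and vanishes at infinity, the sign pattern of $f''$ is $+,-,+$. Choose $y_1<y_2$ with $f''\le0$ on $[y_1,y_2]$ and $f''\ge0$ elsewhere. Convexity and positivity give $f'>0$ on $(-\infty,y_1]$ and $f'<0$ on $[y_2,\infty)$. Any zero $x_*$ of $f'$ therefore lies in $(y_1,y_2)$, and $f''$ takes negative values in both $(y_1,x_*)$ and $(x_*,y_2)$.

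If $f''(x_*)=0$, then $(e^{\tau x}f)''$ is positive at $x_*$ for $\tau\ne0$. For small $\tau$, it then takes the signs $+,-,+,-,+$ in order, which is impossible. So $f''<0$ at every zero of $f'$, and the zero is unique.

(ii) There are $x_0<x_1$ and $x_4>x_3$ at which $f''>0$. If (ii) failed, the values of $f''$ at $-\infty,x_0,\ldots,x_4,\infty$ would alternately rise and fall. Then $f'''$ would change sign at least five times, rather than three.

(iii) Since $f'(x)/\nu'(x)>0$, the claim is equivalent to $(f'/\nu')'(x)\ge0$. Set $g_0=f_{0,\beta}=0$ on $(0,\infty)$. With $\xi=(\alpha-2\sqrt\gamma\,y)/\sqrt y$, each derivative of $g_\alpha(y)$ is $e^{-\xi^2/4}$ times a polynomial in $\xi$ and $y^{-1/2}$. It is therefore bounded uniformly over $\alpha\ge0$ and $y\ge x/2$. By (\ref{eq:conv}), the derivatives of $f_{\alpha,\beta}$ near $x$ are bounded and continuous over $(\alpha,\beta)\in[0,\infty)^2$.

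Let $A_t$ and $B_t$ be independent Wiener processes with drift $-2\sqrt\gamma$ and variance $2$ per unit time, started at $\alpha$ and $\beta$. Their hitting times of zero are distributed as $S_\alpha$ and $S'_\beta$. Let $\rho$ be the first time at which $B_t=0$ or $f'_{A_t,B_t}(x)=0$. It is finite and exceeds neither hitting time. Subtracting $\rho$ from both hitting times preserves their difference, so the strong Markov property gives
\begin{align}\label{eq:mix}
f_{\alpha,\beta}(y)=\E[f_{A_\rho,B_\rho}(y)],\qquad y>0.
\end{align}
By the bounds above, we may differentiate (\ref{eq:mix}) under the expectation. It remains to check $(\tilde f'/\nu')'(x)\ge0$ for $\tilde f=f_{A_\rho,B_\rho}$.

If $A_\rho=0$, this quantity is zero. If $A_\rho,B_\rho>0$, then $\tilde f'(x)=0$, and it equals $\tilde f''(x)/\nu'(x)$, which is positive by (i). Finally, if $B_\rho=0$ and $A_\rho=a>0$, then $\tilde f=g_a$, and $g_a'(x)\le0$ by continuity. In
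\[
\frac{g_a'(x)}{\nu'(x)}=ae^{a\sqrt\gamma}\,e^{-a^2/(4x)}\Big(1-\frac{a^2}{4\gamma x^2+6x}\Big),
\]
the last two factors are increasing and are nonnegative at $x$. The derivative of their product is therefore nonnegative.
\end{proof}

\section{Proof of Theorem~\ref{thm:penalty}}\label{app:penalty}

\begin{proof}
Let $H=\sup_{U\in\mathcal X_1}h(U)$, which is finite since $\kappa>1$. Suppose that $m_n\to\infty$ and $X_n\in\mathcal X_{m_n}$. Let $W_n$ be independent of $X_n$, with a density and with $\sup_n\E|W_n|^{1/4}<\infty$. We first show that
\begin{align}\label{eq:usc}
h(X_n+W_n)\le\log m_n+H+o(1).
\end{align}
Every subsequence has a further subsequence along which $X_n/m_n$ converges in law to some $U\in\mathcal X_1$. Then $U_n=(X_n+W_n)/m_n$ has the same limit. For the Cauchy density $\psi$, write
\[
h(U_n)=-\E[\log\psi(U_n)]-D(P_{U_n}\|\psi).
\]
The expectation converges by uniform integrability, and relative entropy is lower semicontinuous. Hence $\limsup h(U_n)\le h(U)\le H$, which proves (\ref{eq:usc}).

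For a lower bound on the capacity, take $X=mU$ with $U\in\mathcal X_1$ and $h(U)$ finite. Any conditional density $\psi(x|z)$ gives $I(X;Z)\ge h(X)+\E[\log\psi(X|Z)]$. With $f$ the density of $W$, choose $\psi(x|z)=f(z-x)$ for $z>0$, and $\psi(x|0)=(1+x)^{-2}$ on $x>0$. Since $Z=0$ implies $X\le|W|$,
\begin{align*}
I(X;Z)&\ge\log m+h(U)+\E[\mathbf 1_{Z>0}\log f(W)]\\
&\quad-2\E[\mathbf 1_{Z=0}\log(1+|W|)].
\end{align*}
Now $\Pr(Z=0)\to0$ as $m\to\infty$. Dominated convergence and (\ref{eq:usc}) yield
\[
C(m;d_T,d_R)=\log m+H-h(W)+o(1).
\]
The same argument applies with $W=N$, so $\Delta=h(W)-h(N)$.

The monotonicity in $d_R$ is Theorem~\ref{thm:entropy}. For any position with $d_R>0$, we also have
\begin{align}\label{eq:min}
h(f_{\alpha,\beta})>h(g_{\alpha+\beta})\ge h(g_{2\alpha_0}),
\end{align}
and $g_{2\alpha_0}$ is the noise density at $(d,0)$.

Finally, for $v>0$ the passage time over a length $s$ has entropy \cite{Chang}
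\begin{align}\label{eq:IGent}
\frac12\log\frac{2\pi e\,s\sigma^2}{v^3}-\frac32\int_0^\infty\frac{e^{-y}}{y+2vs/\sigma^2}\,dy.
\end{align}
The difference between its values at $s=2d$ and $s=d$ is (\ref{eq:penalty}). For $v=0$, passage times scale as $s^2$, so the difference is $2\log2$. This also agrees with (\ref{eq:penalty}).
\end{proof}

\section{Proof of Theorem~\ref{thm:position}}\label{app:position}

\begin{proof}
We note first that $h(N+E_T-E_R)$ is continuous in $(d_T,d_R,v_C)\in[0,\infty)^3$. Indeed, along a convergent sequence of parameters, the densities converge pointwise, are uniformly bounded, and have bounded moments of order $1/4$. For such densities, $|f\log f|$ is at most a constant times $f^{9/10}$. H\"older's inequality makes the tails of $\int f^{9/10}$ uniformly small.

Suppose that the theorem fails. Then there is a sequence with $m\to\infty$, $v_C\to v_I$ and $d_R>0$ along which
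\[
C:=C(m;d_T,d_R)\ge C^0:=C(m;d,0).
\]
All limits below are along this sequence. Let $E(s)$ be a clock passage time over a length $s$, and let $h_0=h(g_{2\alpha_0})$, evaluated at drift $v_I$. There is no clipping at $(d,0)$, and adding independent noise cannot reduce entropy. Hence
\begin{align}\label{eq:C0}
C\ge C^0\ge\log m+H-h_0-o(1).
\end{align}

\textit{Step 1: $d_R\to0$.} If $d_T\ge2d$ along a subsequence, data processing gives $I(X;Z)\le I(X;X+N+E(2d))$. Then (\ref{eq:usc}) contradicts (\ref{eq:C0}), because $h(g_{3\alpha_0})>h_0$. So the positions are bounded. A limit point with $d_R>0$ is excluded in the same way by (\ref{eq:usc}) and (\ref{eq:min}). Thus $b:=d_R\to0$.

\textit{Step 2: an upper bound on the information lost.} Define
\[
V=N+E(d-b),\qquad Y=X+V,\qquad Y'=Y-E_R.
\]
As $d_T\ge d-b$, data processing gives $I(X;Z)\le I(X;Y')$. We may therefore choose $X\in\mathcal X_m$ with
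\begin{align}\label{eq:near}
I(X;Y)\ge I(X;Y')\ge C^0-b.
\end{align}
On the other hand,
\begin{align*}
I(X;Y)&\overset{(a)}{\le}C^0+h(N+E(d))-h(V)\\
&\overset{(b)}{\le}C^0+h(E(d))-h(E(d-b))\\
&\overset{(c)}{\le}C^0+2\log\frac d{d-b}.
\end{align*}
Here $(a)$ uses $h(Y)\le h(X+N+E(d))$. Step $(b)$ is data processing for the information about the independent increment $E(d)-E(d-b)$. Step $(c)$ holds because the derivative of (\ref{eq:IGent}) in $\log s$ is at most $2$, and by scaling if $v_C=0$. Since $X\leftrightarrow Y\leftrightarrow Y'$ is a Markov chain,
\begin{align}\label{eq:Ob}
I(X;Y|Y')=I(X;Y)-I(X;Y')=O(b).
\end{align}

\textit{Step 3: a late clock molecule is hard to detect.} Let $J=\{E_R>1\}$. By (\ref{eq:g}), $\Pr(J)/b$ is bounded away from zero and infinity. Let $R$ be an independent variable with the law of $E_R$ given $J$. Again by (\ref{eq:g}), $\E[R^{1/4}]$ is bounded.

From (\ref{eq:C0}), (\ref{eq:near}) and $h(V)\to h_0$, we obtain $h(Y)\ge\log m+H-o(1)$. For an independent fair bit $B$, (\ref{eq:usc}) then gives
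\[
I(B;Y-BR)\le h(Y-BR)-h(Y)\le o(1).
\]
By Pinsker's inequality, the total variation distance between the laws of $Y$ and $Y-R$ tends to zero. The same argument applies with $E_R$ in place of $R$. Consequently, the distance between the law of $Y'$ given $J$ and its unconditional law tends to zero. Their likelihood ratio is $\Pr(J|Y'=y)/\Pr(J)$, so the set
\[
G=\{y:\Pr(J|Y'=y)\le2\Pr(J)\}
\]
satisfies $\Pr(Y'\in G|J)\to1$.

\textit{Step 4: a lower bound on the information lost.} Let $P$ be the law of $(X,Y,Y')$. Let $\tilde P$ have the same marginals for $(X,Y')$ and $(Y,Y')$, but make $X$ and $Y$ conditionally independent given $Y'$. Consider the event
\[
F=\{Y-Y'>1,\ X>Y',\ Y'\in G\}.
\]
On $J$, the inequality $V<1$ implies $X>Y'$. Hence
\[
P(F)\ge\Pr(J)\,[\Pr(V<1)-o(1)],
\]
and $P(F)/b$ is eventually bounded away from zero. In contrast, the definition of $G$ gives
\[
\tilde P(F)\le2\Pr(J)\Pr(X>Y')\le2\Pr(J)\Pr(E_R>N),
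\]
which is $o(b)$. Data processing for relative entropy now yields
\[
\frac{I(X;Y|Y')}b=\frac{D(P\|\tilde P)}b\ge\frac{P(F)}b\Big(\log\frac{P(F)}{\tilde P(F)}-1\Big).
\]
The right side tends to infinity, which contradicts (\ref{eq:Ob}).
\end{proof}

\begin{thebibliography}{11}

\bibitem{Srinivas}
K.~V. Srinivas, A.~W. Eckford, and R.~S. Adve, ``Molecular communication in fluid media: The additive inverse Gaussian noise channel,'' \textit{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

\bibitem{Chang}
H.-T. Chang and S.~M. Moser, ``Bounds on the capacity of the additive inverse Gaussian noise channel,'' in \textit{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{Li}
H.~Li, S.~M. Moser, and D.~Guo, ``Capacity of the memoryless additive inverse Gaussian noise channel,'' \textit{IEEE J. Sel. Areas Commun.}, vol.~32, no.~12, 2014.

\bibitem{Egan}
M.~Egan, Y.~Deng, M.~Elkashlan, and T.~Q. Duong, ``Variance-constrained capacity of the molecular timing channel with synchronization error,'' arXiv:1410.5663, 2014.

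\bibitem{Lapidoth}
A.~Lapidoth and G.~Pete, ``On the entropy of the sum and of the difference of independent random variables,'' in \textit{Proc. IEEE 25th Conv. Electrical and Electronics Engineers in Israel}, 2008.

\bibitem{Farsad16}
N.~Farsad, Y.~Murin, W.~Guo, C.-B. Chae, A.~Eckford, and A.~Goldsmith, ``On the impact of time-synchronization in molecular timing channels,'' arXiv:1609.02109, 2016.

\bibitem{Farsad18}
N.~Farsad, Y.~Murin, W.~Guo, C.-B. Chae, A.~Eckford, and A.~Goldsmith, ``Communication system design and analysis for asynchronous molecular timing channels,'' arXiv:1812.04476, 2018.

\bibitem{Kwasnicki}
M.~Kwa\'snicki, ``A new class of bell-shaped functions,'' \textit{Trans. Amer. Math. Soc.}, vol.~373, 2020; arXiv:1710.11023.

\bibitem{Boshnakov}
G.~N. Boshnakov, ``Some measures for asymmetry of distributions,'' \textit{Statist. Probab. Lett.}, vol.~77, no.~11, pp.~1111--1116, 2007.

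\bibitem{Critchley}
F.~Critchley and M.~C. Jones, ``Asymmetry and gradient asymmetry functions: Density-based skewness and kurtosis,'' \textit{Scand. J. Statist.}, vol.~35, 2008.

\bibitem{Jarohs}
S.~Jarohs and T.~Weth, ``Symmetry via antisymmetric maximum principles in nonlocal problems of variable order,'' \textit{Ann. Mat. Pura Appl.}, vol.~195, 2016.

\end{thebibliography}

\end{document}
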